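# How Much Entanglement Does It Take to Test Quantum Mutual Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seyfried, Sen and Tomamichel recently showed that adaptive single-copy measurements can test whether $\rho_{AC}=\rho_A\otimes\rho_C$, with a gap $\varepsilon$ in fidelity or mutual information, at a cost proportional to $1/\varepsilon$ rather than $1/\varepsilon^2$. Their measurements act jointly on $A$ and $C$. We ask what remains of this advantage when $A$ and $C$ are in different laboratories. If each sample comes with one pair of qubits in the state proportional to $|00\rangle+\nu|11\rangle$, we prove that the sample complexity for $d_A\ge d_C$ is
$$\widetilde\Theta\left(\min\left\{\frac{(d_Ad_C)^{3/2}}{\varepsilon^2},\ \frac{d_A^{9/4}d_C^{3/4}}{\varepsilon}+\frac{d_A^2d_C}{\nu^{2/3}\varepsilon}+\frac{(d_Ad_C)^{3/2}}{\nu\varepsilon}\right\}\right).$$
Without entanglement the advantage disappears, however adaptive the protocol is. One Bell pair per sample restores all of it, in every dimension. For $d_A=d_C=d$, the number of samples $N$ and the total entanglement $E$ trade off between these extremes as $NE=\widetilde\Theta(d^6/\varepsilon^2)$. In this range, many weakly entangled pairs are polynomially more economical than a few Bell pairs.

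## 1 Introduction

In *independence testing in fidelity*, we receive samples of an unknown state $\rho_{AC}$ on $\mathbb C^{d_A}\otimes\mathbb C^{d_C}$ and must decide, with probability at least $0.99$, whether
$$\rho_{AC}=\rho_A\otimes\rho_C\qquad\text{or}\qquad F(\rho_{AC},\rho_A\otimes\rho_C)\le1-\varepsilon .$$
In *mutual information testing*, the second case is replaced by $I(A:C)_\rho\ge\varepsilon$. The two problems are equivalent up to logarithmic factors [FO24]. Throughout, $d_A\ge d_C\ge2$ and $D=d_Ad_C$.

With single-copy measurements and a gap in trace distance, the cost is $\Theta(D^{3/2}/\varepsilon^2)$ [Yu21, CHLL22]. For a gap in fidelity, Seyfried, Sen and Tomamichel [SST26] gave an adaptive algorithm using
$$\widetilde O\big(\min\{D^{3/2}/\varepsilon^2,\ d_A^{9/4}d_C^{3/4}/\varepsilon\}\big)\tag{1}$$
samples. They also showed that the corresponding improvement for equivalence testing requires adaptivity, and a tight non-adaptive bound has since been reported in [Sen26]. Svetlichnyy [Sve26] settled independence testing with collective measurements.

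The fidelity testers of [SST26] and [Sve26] bring $A$ and $C$ together. The algorithm of [SST26] learns each marginal separately, but its testing stage projects onto a sum of two product subspaces and measures there in an entangled basis. Its authors point out that enlarging this sum to a product subspace can admit eigenvalues that are too large (see their Figure 2). Since correlations are often tested between distant systems, we ask:

> *Does the $1/\varepsilon$ rate require entanglement between the two laboratories, and if so, how much?*

Teleporting $C$ shows that $\lceil\log_2d_C\rceil$ Bell pairs per sample are enough. We determine the whole tradeoff.

The closest earlier work comes from stellar interferometry. Tsang [Tsa11] proved that local operations and classical communication (LOCC) extract Fisher information $O(\varepsilon^2)$ about the coherence of two modes of weak thermal light, whereas a joint measurement extracts $\Theta(\varepsilon)$. A shared single photon recovers the latter rate [GJC12], and other resource states have been compared under superselection rules [ZJ25]. Our hard instance for two qubits is essentially Tsang's state, and the unassisted two-qubit case of our lower bound is essentially his argument. Distributed quantum property testing [DSW26] concerns a different setting, in which each node holds whole copies.

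### 1.1 Our Results

For $\nu\in[0,1]$, let
$$|\psi_\nu\rangle=\frac{|00\rangle+\nu|11\rangle}{\sqrt{1+\nu^2}} .$$
Every pure two-qubit state has this form up to local unitaries, and its concurrence lies in $[\nu,2\nu]$.

In a *$\nu$-assisted protocol*, Alice holds $A$ and Charlie holds $C$. In each step they receive one sample and one fresh pair $\psi_\nu$, and perform an LOCC measurement that may depend on all earlier outcomes. Only classical data is kept between steps. As in [SST26], they may request a sample of $\rho_{AC}$ or of $\rho_A\otimes\rho_C$. The latter consists of halves of two different copies.

**Theorem 1.1 (Entanglement–Sample Tradeoff).** *Let $0<\varepsilon\le2^{-10}$, $\nu\in[0,1]$ and, with $1/0=\infty$,*
$$N^\star=\min\left\{\frac{D^{3/2}}{\varepsilon^2},\ \frac1\varepsilon\max\left\{d_A^{9/4}d_C^{3/4},\ \frac{d_A^2d_C}{\nu^{2/3}},\ \frac{D^{3/2}}{\nu}\right\}\right\}.$$
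*For both independence testing in fidelity and mutual information testing with $\nu$-assisted protocols, $\widetilde O(N^\star)$ samples are sufficient and $\Omega(N^\star/\log d_A)$ are necessary.*

| Strength of the pair | Samples, capped at $D^{3/2}/\varepsilon^2$ |
|---|---|
| $\nu=0$ (LOCC) | $D^{3/2}/\varepsilon^2$ |
| $0<\nu\le(d_C/d_A)^{3/2}$ | $D^{3/2}/(\nu\varepsilon)$ |
| $(d_C/d_A)^{3/2}\le\nu\le(d_C/d_A)^{3/8}$ | $d_A^2d_C/(\nu^{2/3}\varepsilon)$ |
| $(d_C/d_A)^{3/8}\le\nu\le1$ | $d_A^{9/4}d_C^{3/4}/\varepsilon$ |

*Table 1: The regimes of Theorem 1.1, up to logarithmic factors.*

The last row says that one pair of qubits per sample achieves (1). When $d_A\gg d_C$, the pair can even be close to a product state. The lower bound in that row also holds for unrestricted single-copy measurements, so further entanglement does not help.

At the other end, the obstacle is not ignorance of the marginals.

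**Theorem 1.2 (Known Marginals).** *For $0<\varepsilon\le2^{-10}$, every $\nu$-assisted protocol for either problem needs*
$$\Omega\left(\frac{D^{3/2}}{\varepsilon(\varepsilon+\nu)}\right)$$
*samples, even if it is given descriptions of $\rho_A$ and $\rho_C$.*

Finally, let the protocol choose the strength $\nu_t$ adaptively in each step $t$. Its *total entanglement* $E$ is the worst-case sum of the entanglement entropies of its pairs.

**Theorem 1.3 (Total Entanglement).** *Let $d_A=d_C=d$ and $0<\varepsilon\le2^{-10}$. There is a constant $c>0$ such that, for either problem:*

1. *Every protocol with $N\le cd^3/\varepsilon^2$ samples has $NE=\Omega(d^6/\varepsilon^2)$.*
2. *If it only uses $\nu_t\in\{0,1\}$, then such a protocol has $E=\Omega(d^3/\varepsilon)$.*
3. *For every $\nu\in[\varepsilon,1]$, some protocol has $N=\widetilde O(d^3/(\nu\varepsilon))$ and $E=\widetilde O(\nu d^3/\varepsilon)$.*

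For example, two qubits can be tested with $\widetilde O(\varepsilon^{-3/2})$ samples and $\widetilde O(\varepsilon^{-1/2})$ ebits spread over weak pairs. With as many samples and only Bell pairs, $\Omega(1/\varepsilon)$ ebits are required.

### 1.2 Discussion

The $1/\varepsilon$ rate for independence testing relies on entanglement across the cut, in an amount per sample that does not grow with the dimension. This uses the product structure of the null hypothesis. For certification of a general bipartite state, resources of full Schmidt rank are necessary (Remark 6.2).

Our lower bounds extend to mixed pairs, since a two-qubit state is a mixture of pure states of the same concurrence [Woo98]. For fixed $d_A$ and $d_C$, they also extend to pure resource states of any dimension (Remark 6.1). We leave three questions open:

- Can weakly entangled resources of large Schmidt rank improve the dependence on $d_A$ and $d_C$?
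- What is the tradeoff when the laboratories have quantum memory?
- Which of the logarithmic factors are necessary?

## 2 Overview of our Results

### 2.1 Two Qubits

Consider the state $\operatorname{diag}(1-q,q)^{\otimes2}+\frac q4(|01\rangle\langle10|+|10\rangle\langle01|)$, whose infidelity from the product of its marginals is $\Theta(q)$. A product vector $v$ satisfies $|v_{01}v_{10}|=|v_{00}v_{11}|$. Any local outcome that sees the coherence therefore also sees the large weight on $|00\rangle$.

A weak pair lets us cancel that component by interference, much as in Hardy's paradox [Har93]:
$$(\sqrt\nu|0\rangle+|1\rangle)^{\otimes2}-\nu|00\rangle=|11\rangle+\sqrt\nu\,(|01\rangle+|10\rangle).$$
This outcome has probability $\Theta(q^2+\nu q)$, and the coherence changes it by $\Theta(\nu q)$. Thus $O(1/(\nu q))$ samples suffice when $\nu\ge q$. The gain is linear in $\nu$, while the entropy of the pair is nearly quadratic in $\nu$. This explains Theorem 1.3.

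### 2.2 The Algorithm

We use the reduction to $\ell_2$-testing from [DK16, CLO22, SST26]. The marginals are learned approximately, and $\rho_{AC}-\rho_A\otimes\rho_C$ is cut into blocks. Each block is isolated either by a local projection or by an asymmetric version of the cancellation above. It is then tested in local random bases. As in [Sve26], learning errors are controlled by operator inequalities, with no need to compare true and estimated eigenspaces.

### 2.3 The Lower Bounds

The main step is Lemma 5.3, which shows that no assisted measurement cancels the heavy component more efficiently than ours. We pass from one measurement to adaptive protocols by integrating by parts on the unitary group, in the spirit of the van Trees inequality. For unequal dimensions we also hide Alice's small eigenvalues behind a random uncorrelated component. Such decoys were used classically in [DK16, SST25], and against collective measurements in [Sve26].

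## 3 Preliminaries

We write $\rho=\rho_{AC}$, $\sigma=\rho_A\otimes\rho_C$ and $\Delta=\rho-\sigma$. Scalars in operator expressions denote multiples of the identity. The Euclidean norm of a vector is $|v|$, and for matrices $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^\dagger Y$. The notation $\widetilde O$ hides factors polylogarithmic in $d_A/\varepsilon$.

The fidelity is $F(X,Y)=\|\sqrt X\sqrt Y\|_1$. The Bures distance, given by $D_B(X,Y)^2=\operatorname{tr}X+\operatorname{tr}Y-2F(X,Y)$, is a metric on positive semidefinite matrices.

For $\nu>0$, both bounds use the parameters
$$R=\frac{d_A}{d_C},\qquad M=\max\{R^{3/4},R^{1/2}\nu^{-2/3},\nu^{-1}\},\qquad\kappa=\max\{1,\min\{R^{3/4},R\nu^{2/3}\}\}.$$
Checking the three ranges of $\nu$ in Table 1 gives
$$N^\star=\frac{D^{3/2}}\varepsilon\min\Big\{\frac1\varepsilon,M\Big\},\qquad M=\max\Big\{\kappa,\frac{\sqrt\kappa}\nu\Big\}\ge\frac{R^{3/2}}\kappa,\tag{2}$$
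and the last inequality is an equality when $\nu\ge R^{-3/2}$.

We use four known results.

**Lemma 3.1 ([FO24, Prop. 2.31 and Thm. 4.1]).**

1. *If $X\ge0$ and $Y>0$ have equal trace, then $D_B(X,Y)^2\le2\sum_{ij}|(X-Y)_{ij}|^2/(y_i+y_j)$ in an eigenbasis of $Y$ with eigenvalues $y_i$.*
2. *If $x=1-F(\rho,\sigma)$, then $2x\le I(A:C)_\rho\le O(x\log(2d_A/x))$.*

By the second part, it suffices to prove all our theorems for fidelity.

**Lemma 3.2 ([SST25, Lemma 5.6]).** *Let $P,Q$ be unknown distributions on $[m]$, and let $P^S,Q^S$ be their restrictions to a set $S$. Given $b\ge\|Q^S\|_2$, one can distinguish $P^S=Q^S$ from $\|P^S-Q^S\|_2^2\ge\lambda$ with probability $0.999$ using $O(b/\lambda+1/\sqrt\lambda+\sqrt m)$ samples.*

**Lemma 3.3 ([CHLLS23, Lemma 5.7]).** *Given a projection $\Pi$ and $N$ copies of a state $\tau$ on $\mathbb C^d$, single-copy measurements yield a Hermitian estimate of $\Pi\tau\Pi$ whose operator-norm error is $O(x+\sqrt{x\operatorname{tr}\Pi\tau})$ with probability $1-\delta$. Here $x=(d+\log(1/\delta))/N$.*

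**Lemma 3.4 (Matrix Freedman inequality [Tro11]).** *Let $S=\sum_tX_t$ be a sum of $k\times k$ martingale differences with $\|X_t\|_{\rm op}\le L$. Suppose that $\sum_t\mathbb E_{t-1}X_tX_t^\dagger$ and $\sum_t\mathbb E_{t-1}X_t^\dagger X_t$ are almost surely at most $\varsigma^2$. Then*
$$\Pr[\|S\|_{\rm op}\ge x]\le2k\exp\left(-\frac{x^2/2}{\varsigma^2+Lx/3}\right).$$

### 3.1 Subroutine: Filtered Testing in $\ell_2$-Distance

A *$\nu$-filter* is an operator $K=X_0\otimes Y_0+\nu X_1\otimes Y_1$, where $X_i$ and $Y_i$ are contractions on $A$ and $C$, respectively.

**Lemma 3.5.** *Given a $\nu$-filter $K$ and $T\ge\operatorname{tr}K\sigma K^\dagger$, a $\nu$-assisted protocol distinguishes $K\Delta K^\dagger=0$ from $\|K\Delta K^\dagger\|_2^2\ge\lambda$ with probability $1-\delta$ using*
$$O\Big(\sqrt D\,\big(T/\lambda+1/\sqrt\lambda+1\big)\log(1/\delta)\Big)\ \text{samples.}$$

*Proof.* Alice applies an instrument whose success operator is the contraction $(X_0\otimes\langle0|+X_1\otimes\langle1|)/\sqrt2$, where the bras act on her half of $\psi_\nu$. Charlie does the same with $Y_0,Y_1$. When both succeed, an input $\tau$ becomes the unnormalized state $K\tau K^\dagger/(4+4\nu^2)$. They then measure in independent Haar-random bases $\{u_i\}$ and $\{w_j\}$, which stay fixed across samples.

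Let $P$ and $Q$ be the outcome distributions for $\rho$ and $\sigma$, with all failures merged into one outcome. Let $S$ consist of the other $D$ outcomes. For Hermitian $H$, put $Z(H)=\sum_{ij}\langle u_iw_j|H|u_iw_j\rangle^2$. Then
$$\|P^S-Q^S\|_2^2\ge Z(K\Delta K^\dagger)/64,\qquad\|Q^S\|_2^2\le Z(K\sigma K^\dagger).$$
The second moment of a Haar-random vector gives
$$\mathbb EZ(H)=\frac{(\operatorname{tr}H)^2+\|\operatorname{tr}_AH\|_2^2+\|\operatorname{tr}_CH\|_2^2+\|H\|_2^2}{(d_A+1)(d_C+1)}.$$
This is at least $\|H\|_2^2/(4D)$, and it is at most $4(\operatorname{tr}H)^2/D$ when $H\ge0$.

Let $f=\langle u_1w_1|H|u_1w_1\rangle$. Replacing $u_1,w_1$ by Gaussian vectors multiplies $f$ by an independent radial factor $r$ and produces a Gaussian polynomial of degree four. Hypercontractivity gives $\mathbb E(rf)^4\le9^4(\mathbb E(rf)^2)^2$. Since $\mathbb Er^4\ge(\mathbb Er^2)^2$, we obtain $\mathbb Ef^4\le9^4(\mathbb Ef^2)^2$, and so $\mathbb EZ^2\le9^4(\mathbb EZ)^2$. By the Paley–Zygmund inequality, in the far case $\|P^S-Q^S\|_2^2\ge\lambda/(512D)$ with probability $\Omega(1)$.

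Repeat with a sufficiently large constant number of independent pairs of bases. With probability $0.999$, one repetition has this gap in the far case. By Markov's inequality, with probability $0.999$ all repetitions have $\|Q^S\|_2=O(T/\sqrt D)$. Run an amplified version of Lemma 3.2 in each repetition, and reject if any run rejects. A majority vote reduces the error to $\delta$. ∎

## 4 Independence Testing with Weakly Entangled Pairs

This section proves the upper bound of Theorem 1.1.

If $F(\rho,\sigma)\le1-\varepsilon$, then $\|\Delta\|_1\ge2\varepsilon$, and hence $\|\Delta\|_2^2\ge4\varepsilon^2/D$. Lemma 3.5 with $K=1$ therefore solves the problem with $O(D^{3/2}/\varepsilon^2)$ samples. It remains to achieve $\widetilde O(D^{3/2}M/\varepsilon)$ for $\nu>0$.

### 4.1 Learning

The following is a variant of the iterative scheme of [CHLLS23].

**Lemma 4.1.** *Let $\tau$ be a state on $\mathbb C^d$ and $\eta>0$. With $\widetilde O(d^2/\eta)$ single-copy measurements, one can find with probability $0.999$ a matrix $\hat\tau$ whose eigenvalues are powers of two and which satisfies $\tau+\eta\le\hat\tau\le8(\tau+\eta)$.*

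*Proof.* Let $m\ge0$ be the least integer with $2^m\eta\ge1$, and put $\eta_j=2^{m-j}\eta$. Starting from $\tau_0=2\eta_0$, we maintain
$$\tau+\eta_j\le\tau_j\le4(\tau+\eta_j).$$
The matrix $X=\sqrt{\eta_j}\,\tau_j^{-1/2}$ is a contraction, and $X\tau X\le\eta_j$. Dilate $X$ to an isometry into $\mathbb C^{2d}$. By Lemma 3.3, $\widetilde O(d^2/\eta_j)$ samples give an estimate $H$ of $X\tau X$ with error at most $\eta_j/8$, except with probability $10^{-3}/m$. Then $\pm(X^{-1}HX^{-1}-\tau)\le\tau_j/8$, so
$$\tau_{j+1}=X^{-1}HX^{-1}+\tau_j/8+\eta_{j+1}$$
lies between $\tau+\eta_{j+1}$ and $2\tau+3\eta_{j+1}$. Finally, round the eigenvalues of $\tau_m$ up to powers of two. ∎

Put $\varepsilon'=\varepsilon/100$. Alice applies the lemma to $\rho_A$ with $\eta_A=\kappa\varepsilon'/d_A$ and obtains $\hat\alpha$. Charlie applies it to $\rho_C$ with $\eta_C=\varepsilon'/d_C$ and obtains $\hat\gamma$. We condition on their success. Each matrix has at most $L=O(\log(d_A/\varepsilon))$ distinct eigenvalues, and $\sigma\le\hat\alpha\otimes\hat\gamma$.

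### 4.2 Testing

Let $\alpha=\sum_aaP_a$ and $\gamma=\sum_ccQ_c$ be spectral decompositions of positive definite matrices. A *block* is a tuple $s=(a,c,a',c')$ of eigenvalues. Define
$$\Delta_s=(P_a\otimes Q_c)\,\Delta\,(P_{a'}\otimes Q_{c'}),$$
$$w_{\rm loc}(s)=(a+a')(c+c'),\qquad w_{\rm ent}(s)=ac+a'c'+\frac{\sqrt{aca'c'}}{\nu},$$
and $w(s)=\min\{w_{\rm loc}(s),w_{\rm ent}(s)\}$. The next lemma shows that $w(s)$ measures the background against which we can observe the block.

**Lemma 4.2.** *For every block $s$ there are a $\nu$-filter $K_s$ and a number $\beta_s\in\{1,\nu\}$, neither depending on $\Delta$, such that*
$$K_s(\alpha\otimes\gamma)K_s^\dagger\le4\beta_s^2w(s),\qquad\|K_s\Delta K_s^\dagger\|_2\ge\beta_s\|\Delta_s\|_2 .$$

*Proof.* If $w_{\rm loc}\le4w_{\rm ent}$, take $\beta_s=1$ and the product projection $K_s=(P_a\vee P_{a'})\otimes(Q_c\vee Q_{c'})$.

Otherwise $(a-a')(c-c')<0$, because the opposite inequality implies $w_{\rm loc}\le2(ac+a'c')$. Since $\Delta$ is Hermitian, we may assume $a>a'$ and $c<c'$. Put $p=a'/a$ and $q=c/c'$. From $4w_{\rm ent}<w_{\rm loc}\le4ac'$ we get
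$$r:=\frac{w_{\rm ent}}{ac'}=p+q+\frac{\sqrt{pq}}\nu<1 .$$
As $\sqrt{pq}/r\le\nu\le1$, we can choose $\theta\in[\sqrt{p/r},1]$ and $\theta'\in[\sqrt{q/r},1]$ with $\theta\theta'=\nu$. Take $\beta_s=\nu$ and
$$\begin{aligned}K_s&=(P_{a'}+\theta P_a)\otimes(Q_c+\theta'Q_{c'})-\nu P_a\otimes Q_{c'}\\&=P_{a'}\otimes Q_c+\theta P_a\otimes Q_c+\theta'P_{a'}\otimes Q_{c'} .\end{aligned}$$
The first line shows that $K_s$ is a $\nu$-filter. By the second line, block $s$ of $K_s\Delta K_s^\dagger$ is $\nu\Delta_s$. The nonzero eigenvalues of $K_s(\alpha\otimes\gamma)K_s^\dagger$ are $ac'$ times $pq$, $\nu^2q/\theta'^2$ and $\nu^2p/\theta^2$. Each of these three numbers is at most $\nu^2r$. ∎

Now set
$$\Lambda=4\Big(\kappa+\frac{\sqrt\kappa}\nu\Big),\qquad\zeta=\frac{2\Lambda\varepsilon'}D,\qquad g=\frac{\varepsilon}{256\Lambda L^4}.$$

**Lemma 4.3.** *If $F(\rho,\sigma)\le1-\varepsilon$, then some block $s$ of $(\hat\alpha,\hat\gamma)$ satisfies $\|\Delta_s\|_2^2\ge g\,(w(s)+\zeta)$.*

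*Proof.* We proceed in three steps.

*Smoothing.* Let $\alpha^\circ=\rho_A+\varepsilon'/d_A$ and $\gamma=\rho_C+\eta_C$. Write $\alpha^\circ\otimes\gamma+\varepsilon'/D=\sigma+X$, so that $X\ge0$ and $\operatorname{tr}X\le4\varepsilon'$. Every state $\tau$ has $F(\tau,\tau+X)\ge1$, and hence $D_B(\tau,\tau+X)^2\le\operatorname{tr}X$. By the triangle inequality,
$$D_B(\rho+X,\sigma+X)\ge\sqrt{2\varepsilon}-4\sqrt{\varepsilon'}\ge\sqrt\varepsilon .$$
Lemma 3.1 now gives, for the blocks of $(\alpha^\circ,\gamma)$,
$$\sum_s\frac{\|\Delta_s\|_2^2}{ac+a'c'+2\varepsilon'/D}\ge\frac\varepsilon2 .\tag{3}$$

*Raising Alice's threshold.* The matrix $\alpha=\rho_A+\eta_A$ has the same spectral projections as $\alpha^\circ$. An eigenvalue $a\ge\eta_A/\kappa$ of $\alpha^\circ$ becomes an eigenvalue $\tilde a\le\min\{\kappa a,a+\eta_A\}$ of $\alpha$. Write $\tilde s=(\tilde a,c,\tilde a',c')$.

- If $\max\{a,a'\}\ge\eta_A$, then $\tilde a\tilde a'\le2\kappa aa'$. The AM–GM inequality gives $w_{\rm ent}(\tilde s)\le(\kappa+\sqrt\kappa/\nu)(ac+a'c')$.
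- Otherwise, $w_{\rm loc}(\tilde s)\le4\eta_A(c+c')\le4\kappa(ac+a'c')$.

In both cases $w(\tilde s)\le\Lambda(ac+a'c')$. So (3) implies
$$\Gamma(\alpha,\gamma):=\sum_s\|\Delta_s\|_2^2\left(\frac1{w_{\rm loc}(s)+\zeta}+\frac1{w_{\rm ent}(s)+\zeta}\right)\ge\frac\varepsilon{2\Lambda},$$
where the sum is over the blocks of $(\alpha,\gamma)$.

*Passing to the estimates.* After vectorizing $\Delta$, the quantity $\Gamma$ is the quadratic form of $(\mathsf W_{\rm loc}+\zeta)^{-1}+(\mathsf W_{\rm ent}+\zeta)^{-1}$. With $\tau=\alpha\otimes\gamma$, and up to the order of tensor factors,
$$\mathsf W_{\rm loc}=(\alpha\otimes1+1\otimes\alpha^T)\otimes(\gamma\otimes1+1\otimes\gamma^T),\qquad\mathsf W_{\rm ent}=\tau\otimes1+1\otimes\tau^T+\nu^{-1}\sqrt{\tau\otimes\tau^T}.$$
Both operators are monotone and homogeneous of degree one in each of $\alpha$ and $\gamma$. For the second, this uses operator monotonicity of the square root. Since $\hat\alpha\le8\alpha$, $\hat\gamma\le8\gamma$, and inversion reverses the operator order, $\Gamma(\hat\alpha,\hat\gamma)\ge\varepsilon/(128\Lambda)$. This sum has at most $L^4$ terms, each at most $2\|\Delta_s\|_2^2/(w(s)+\zeta)$. ∎

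### 4.3 The Costs of Learning and Testing

> **Algorithm 1.**
> 1. Learn $\hat\alpha$ and $\hat\gamma$ locally, and exchange their descriptions.
> 2. For every block $s$ of $(\hat\alpha,\hat\gamma)$, run Lemma 3.5 with $K=K_s$, $T=4D\beta_s^2w(s)$, $\lambda=\beta_s^2g(w(s)+\zeta)$ and $\delta=10^{-3}/L^4$.
> 3. Reject if any run rejects.

*Proof of the upper bound in Theorem 1.1.* The trace bounds $T$ are valid by Lemma 4.2 and $\sigma\le\hat\alpha\otimes\hat\gamma$. Outside an event of probability at most $0.003$, the algorithm accepts when $\Delta=0$. By Lemmas 4.2 and 4.3, it rejects with the same guarantee when $F(\rho,\sigma)\le1-\varepsilon$.

Since $d_A^3=D^{3/2}R^{3/2}$, equation (2) bounds the cost of learning by
$$\widetilde O\left(\frac{d_A^3}{\kappa\varepsilon}+\frac{d_C^3}\varepsilon\right)=\widetilde O\left(\frac{D^{3/2}M}\varepsilon\right).$$
Each of the at most $L^4$ tests costs
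$$\widetilde O\left(\frac{D^{3/2}}g+\frac{\sqrt D}{\nu\sqrt{g\zeta}}\right)=\widetilde O\left(\frac{D^{3/2}\Lambda}\varepsilon+\frac D{\nu\varepsilon}\right)=\widetilde O\left(\frac{D^{3/2}M}\varepsilon\right).\qquad∎$$

## 5 Lower Bounds for Adaptive Protocols

We allow every measurement that is separable between the laboratories, which includes LOCC. We may fix the protocol's randomness and refine each POVM into rank-one product operators. We write sums over outcomes; for continuous POVMs these are integrals.

### 5.1 The Hard Instances

Let $q=256\varepsilon$, and let $p\in[q,1/4]$ be a parameter. Choose orthogonal subspaces $A_0,A_1\subseteq A$ of dimension $h_A$, and orthogonal subspaces $C_0,C_1\subseteq C$ of dimension $h_C=\lfloor d_C/2\rfloor$. If $p=q$, take $h_A=\lfloor d_A/2\rfloor$. The case $p>q$ is only used for large $d_A$, and there we take $h_A=2k$ with $k=\lfloor d_A/4\rfloor$.

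We restrict everything to $(A_0\oplus A_1)\otimes(C_0\oplus C_1)$. Let $n=h_Ah_C=\Theta(D)$, and let $v_{ij}$ be the component of a vector $v$ in $A_i\otimes C_j$.

For a $k\times k$ unitary $V$, let $Z_V=\left(\begin{smallmatrix}0&V\\V^\dagger&0\end{smallmatrix}\right)$ act on $A_1$. For a unitary $U:A_1\otimes C_0\to A_0\otimes C_1$, define
$$\alpha_V=\frac{(1-p)1_{A_0}+p1_{A_1}+(p-q)Z_V}{h_A},\qquad\gamma=\frac{(1-q)1_{C_0}+q1_{C_1}}{h_C},$$
$$\rho_{U,V}=\alpha_V\otimes\gamma+\frac q{4n}(U+U^\dagger).$$
Under both hypotheses $V$ is Haar-random. Under the null hypothesis we set $U=0$, and under the alternative $U$ is Haar-random and independent of $V$. When $p=q$, the matrix $V$ plays no role and the marginals are known.

**Lemma 5.1.** *For unitary $U$, the matrix $\rho_{U,V}$ is a state with marginals $\alpha_V$ and $\gamma$, and $F(\rho_{U,V},\alpha_V\otimes\gamma)\le1-\varepsilon$.*

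*Proof.* On the two blocks coupled by $U$ we have $\alpha_V\otimes\gamma\ge3q/(4n)$, which gives positivity. Both partial traces of $U$ vanish.

Let $\mathcal K=\ker(1+Z_V)\otimes C_0\subseteq A_1\otimes C_0$, or $\mathcal K=A_1\otimes C_0$ if $p=q$. Its dimension is $\theta n$ with $\theta\ge1/2$. The projection onto $\{u-Uu:u\in\mathcal K\}$ has some probability $\pi\le q\theta$ under $\alpha_V\otimes\gamma$, and probability $\pi-q\theta/4$ under $\rho_{U,V}$. By monotonicity of the fidelity,
$$1-F\ge\tfrac12\big(\sqrt\pi-\sqrt{\pi-q\theta/4}\big)^2\ge\frac{(q\theta/4)^2}{8\pi}\ge\frac q{256}.\qquad∎$$

### 5.2 The Information in One Measurement

Contracting a product POVM vector with $\psi_\nu$ gives an effective POVM $\{|v\rangle\langle v|\}$ on $AC$ with
$$v=a\otimes c+\nu\,a'\otimes c' .\tag{4}$$
Call a family of vectors $g$, indexed by the outcomes, *$\beta$-bounded* if $\sum|g\rangle\langle g|\le\beta$. By completeness of the original POVM, this sum equals $1/(1+\nu^2)$ for each of the families $a\otimes c$, $a\otimes c'$, $a'\otimes c$ and $a'\otimes c'$. They are therefore $1$-bounded. Taking partial transposes shows that they remain so if either factor is complex conjugated.

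The next lemma says that two product vectors can nearly cancel only if they are nearly parallel on one side.

**Lemma 5.2.** *For any vectors $a,x,c,y$, let $T=|a\otimes c+x\otimes y|$. There is $z\in\mathbb C$ with $|z|\le1$ such that*
$$|a-zx|^2(|c|^2+|y|^2)\le3T^2\qquad\text{or}\qquad|c-zy|^2(|a|^2+|x|^2)\le3T^2 .$$

*Proof.* Choose a $2\times2$ unitary $W$ such that the columns of $(f,f')=(a,x)W$ are orthogonal, and put $(g,g')=(c,y)\overline W$. Then $a\otimes c+x\otimes y=f\otimes g+f'\otimes g'$, so $T^2=|f|^2|g|^2+|f'|^2|g'|^2$.

Swapping the columns of $W$ if necessary, assume $|f'||g|\le|f||g'|$. Then $|f'|^2|g|^2\le|f||g||f'||g'|\le T^2/2$. Consequently both
$$|f'|^2(|c|^2+|y|^2)=|f'|^2(|g|^2+|g'|^2)\quad\text{and}\quad|g|^2(|a|^2+|x|^2)=|g|^2(|f|^2+|f'|^2)$$
are at most $3T^2/2$. If $|W_{12}|^2\ge1/2$, divide $f'=W_{12}a+W_{22}x$ by $W_{12}$ to get the first alternative. Otherwise $|W_{11}|^2\ge1/2$, and dividing $g=\overline W_{11}c+\overline W_{21}y$ by $\overline W_{11}$ gives the second. ∎

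For an outcome $v$, define its *signal* and *background* by
$$\xi_v=|v_{01}\rangle\langle v_{10}|,\qquad b_v=|v_{00}|^2+q|v_{01}|^2+p|v_{10}|^2 .$$
If $b_v=0$ then $\xi_v=0$, and we omit such outcomes from the sums in (5).

**Lemma 5.3.** *Every $\nu$-assisted measurement satisfies, for all matrices $G$,*
$$\sum_v\frac{|\operatorname{tr}\xi_v^\dagger G|^2}{b_v}\le J\|G\|_2^2,\qquad\sum_v\frac{\|\xi_v\|_2^2}{b_v}\le Jn,\tag{5}$$
*with $J=O(\min\{1/p,\ 1+\nu/\sqrt{pq}\})$. Every rank-one POVM on $AC$ satisfies (5) with $J=1/p$.*

*Proof.* Identify $\xi_v$ with $v_{01}\otimes\bar v_{10}\in A_0\otimes C_1\otimes A_1\otimes C_0$.

Fix a grouping of these four factors into two pairs, each of dimension $n$. Suppose that a family has the form $f\otimes g$ for this grouping, where $|f|^2\le\mu b_v$ and $g$ is $\beta$-bounded. Then it satisfies (5) with $J=\mu\beta$. This follows from $|\langle f\otimes g|G\rangle|\le|f|\,|(1\otimes\langle g|)G|$ and $\sum|g|^2\le\beta n$. By Cauchy–Schwarz, a sum of $O(1)$ such families satisfies (5) with the sum of their constants, up to a constant factor.

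Taking $f=\bar v_{10}$ and $g=v_{01}$ gives $J=1/p$ for every POVM. If $\nu>\sqrt{q/p}$, then $1/p\le\nu/\sqrt{pq}$ and we are done. Otherwise put
$$\theta_A^2=\nu\sqrt{p/q}\le1,\qquad\theta_C^2=\nu\sqrt{q/p}\le1,\qquad x=\theta_Aa',\qquad y=\theta_Cc' .$$
Then $v=a\otimes c+x\otimes y$. Apply Lemma 5.2 to $v_{00}=a_0\otimes c_0+x_0\otimes y_0$, and split the outcomes according to which alternative holds.

In the first alternative, let $r=a_0-zx_0$. Then $v_{01}=r\otimes c_1+x_0\otimes(zc_1+y_1)$. After reordering factors, $\xi_v$ is the sum of
$$\bar v_{10}\otimes\big(x_0\otimes(zc_1+y_1)\big),\qquad(r\otimes\bar c_0)\otimes(\bar a_1\otimes c_1),\qquad(r\otimes\bar y_0)\otimes(\bar x_1\otimes c_1).$$
In the first term, $|f|^2\le b_v/p$ and $g$ is $4\theta_A^2$-bounded, because $|z|\le1$. Its constant is $4\nu/\sqrt{pq}$. In the other two terms, $|f|^2\le3|v_{00}|^2\le3b_v$ and $g$ is $1$-bounded.

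In the second alternative, write $v_{10}=a_1\otimes(c_0-zy_0)+(za_1+x_1)\otimes y_0$ and argue symmetrically. The three constants are $4\theta_C^2/q=4\nu/\sqrt{pq}$, $3$ and $3$. ∎

### 5.3 From One Measurement to Many

The actual probability of an outcome can be far below $b_v/n$ if the outcome is aligned with $\ker(1+Z_V)$. We first analyze a modified experiment in which this cannot happen.

For an outcome $v$, let $\tilde v=(1_{A_1}\otimes\sqrt\gamma)v/\sqrt{h_A}$. Put
$$m_v=|\tilde v|^2,\qquad\omega_v=\operatorname{tr}_C|\tilde v\rangle\langle\tilde v|/m_v,\qquad f_v(V)=\operatorname{tr}\omega_vZ_V\in[-1,1],$$
where $\omega_v$ is an arbitrary state if $m_v=0$. Completeness gives $\sum_vm_v\omega_v=1_{A_1}/h_A$ and $\sum_v\xi_v=0$. The outcome probabilities are
$$\langle v|\rho_{U,V}|v\rangle=\frac{1-p}n\big((1-q)|v_{00}|^2+q|v_{01}|^2\big)+m_v\big(p+(p-q)f_v(V)\big)+\frac q{2n}\langle\xi_v,U\rangle .\tag{6}$$
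For a sample of the product of the marginals, the last term is absent.

Fix a smooth function $h:\mathbb R\to[-\frac12,\frac12]$ with $|h'|\le1$ and $h(x)=x$ for $|x|\le\frac14$. Let $W_{U,V}(v)$ be the right side of (6) with $f_v$ replaced by $h(f_v)$. The *clipped experiment* draws $v$ with probability $W_{U,V}(v)/\mathcal Z_V$. The normalization
$$\mathcal Z_V=1+(p-q)\sum_vm_vh(f_v)\in[\tfrac78,\tfrac98]$$
does not depend on $U$. For $p=q$, this is the real experiment.

Since $m_v\ge3|v_{10}|^2/(4n)$, we have $W_{0,V}\ge\max\{3b_v/(8n),\,pm_v/2\}$. For $\|U\|_{\rm op}\le1$, the last term of (6) has modulus at most $b_v/(4n)\le\frac23W_{0,V}$. Therefore
$$W_{U,V}(v)\ge\max\Big\{\frac{b_v}{8n},\frac{pm_v}6\Big\}.\tag{7}$$

We control what a transcript reveals through the following identity. For a unitary $U$, let $\Pi_U(X)=(X-UX^\dagger U)/2$ be the orthogonal projection onto the tangent space of the unitary group. It contracts both $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$.

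**Lemma 5.4.** *Let $U$ be a Haar-random $m\times m$ unitary. Let $X$ be an observation whose likelihood $L_U(X)$ is positive and smooth near the unitary group, and let $S=\nabla_U\log L_U(X)$ be its Euclidean score. For any matrix $B=B(X)$ and smooth $\phi$, the variable $f=\langle B,U\rangle$ satisfies*
$$m\,\mathbb E[f\phi(f)]=\mathbb E\big[\phi'(f)\|\Pi_UB\|_2^2\big]+\mathbb E\big[\phi(f)\langle B,\Pi_US\rangle\big].$$
*In particular, $\mathbb E\|\mathbb E[U|X]\|_2^2\le\mathbb E\|S\|_2^2/m^2$.*

*Proof.* An orthonormal basis $\{T_i\}$ of the anti-Hermitian matrices satisfies $\sum_iT_i^2=-m$. Hence, for fixed $B$, the function $f$ is an eigenfunction of the Laplacian on the group with eigenvalue $-m$. Its gradient on the group is $\Pi_UB$. Apply Green's identity to $f$ and $\phi(f)L_U(x)$, and sum over $x$.

Taking $\phi=1$ and varying $B$ gives $\mathbb E[U|X]=\mathbb E[\Pi_US|X]/m$. The last claim follows from Jensen's inequality. ∎

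**Lemma 5.5.** *Suppose that the measurement in step $t$ satisfies (5) with constant $J_t$, and that $\sum_tJ_t\le\Sigma$ on every transcript. Fix $V$, and let $\widetilde P_{U,V}$ be the law of the transcript in the clipped experiment. Then*
$$\mathrm{KL}\big(\mathbb E_U\widetilde P_{U,V}\,\big\|\,\widetilde P_{0,V}\big)=O(q^4\Sigma^2/n^3).$$

*Proof.* Steps that use a product sample contribute zero to both estimates below.

Step $t$ contributes $\frac q{2n}\xi_v/W_{U,V}(v)$ to the score with respect to $U$. Given $U$ and the past, this increment has mean zero. By (5) and (7), its expected squared norm is $O(q^2J_t)$. Thus $\mathbb E\|S\|_2^2=O(q^2\Sigma)$.

Let $\mu_t$ be the posterior mean of $U$ after $t$ steps under the alternative. This is a martingale, so Doob's inequality and Lemma 5.4 give
$$\mathbb E\max_t\|\mu_t\|_2^2\le4\,\mathbb E\|\mu_N\|_2^2=O(q^2\Sigma/n^2).$$

As $W_{U,V}$ is affine in $U$, the conditional law of outcome $t$ under the mixture is $W_{\mu_{t-1},V}/\mathcal Z_V$. Its $\chi^2$-divergence from the null law is
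$$\frac{q^2}{4n^2\mathcal Z_V}\sum_v\frac{\langle\xi_v,\mu_{t-1}\rangle^2}{W_{0,V}(v)}=O\Big(\frac{q^2J_t}n\|\mu_{t-1}\|_2^2\Big),$$
again by (5) and (7). The chain rule and $\mathrm{KL}\le\chi^2$ finish the proof. ∎

*Proof of Theorem 1.2.* Take $p=q$, so that the marginals are fixed and clipping has no effect. By Lemma 5.1, a successful protocol distinguishes the two hypotheses. Lemma 5.5 and Pinsker's inequality then force
$$\Sigma=\Omega(n^{3/2}/q^2).\tag{8}$$
By Lemma 5.3, we may take $\Sigma=O(N(1+\nu/q))$. ∎

### 5.4 Hiding the Larger Marginal

We now show that a protocol with too few samples cannot notice the clipping.

**Lemma 5.6.** *There are constants $c_0,k_0>0$ such that the following holds when $k\ge k_0$ and $Np\le c_0k^3/\log k$. Fix $U$ to be a unitary or zero, and let $V$ be Haar-random. Then the transcripts of the real and clipped experiments are within total variation distance $0.01$.*

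*Proof.* All expectations refer to the clipped experiment. For the measurement in step $t$, let
$$\delta_t=\sum_vm_v\mathbf 1\big[|f_v(V)|>\tfrac14\big].$$
Clipping changes the vector (6) by at most $2p\delta_t$ in $\ell_1$, and normalizing changes it by at most as much again. Coupling the experiments step by step bounds their distance by $2p\sum_t\mathbb E\delta_t$.

Write $\omega_v$ in $k\times k$ blocks, and put $B_v=2\omega_v^{12}$. Then $f_v(V)=\langle B_v,V\rangle$. Since $|f_v|\le1$ on all unitaries, $\|B_v\|_1\le1$. From $\omega_v^2\le\omega_v$ we get $B_vB_v^\dagger\le4\omega_v^{11}$ and $B_v^\dagger B_v\le4\omega_v^{22}$. Hence
$$\sum_vm_vB_vB_v^\dagger\le\frac2k,\qquad\sum_vm_vB_v^\dagger B_v\le\frac2k .\tag{9}$$

Fix $t$, and let $S$ be the score of the first $t-1$ outcomes with respect to $V$. Each increment is the conditionally centered version of
$$Y_v=\frac{(p-q)\,m_v\,h'(f_v)}{W_{U,V}(v)}\,B_v ,$$
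where the centering comes from differentiating $\mathcal Z_V$. By (7), $\|Y_v\|_{\rm op}\le6$. By (7) and (9), the conditional expectations of $Y_vY_v^\dagger$ and $Y_v^\dagger Y_v$ are at most $14p/k$. So Lemma 3.4 applies with $L=12$ and $\varsigma^2=14Np/k$. Integrating its tail with $j=\lceil2\log k\rceil$ gives
$$s:=\big(\mathbb E\|S\|_{\rm op}^{2j}\big)^{1/2j}=O\big(\sqrt{Npj/k}+j\big).$$

Append to these $t-1$ outcomes an auxiliary outcome $v$ of the $t$-th measurement, drawn with probability $m_v$. This draw does not depend on $V$, so the score is unchanged. For $f=\langle B_v,V\rangle$ we have $\mathbb E\delta_t=\Pr[|f|>\frac14]$.

Let $u=(\mathbb Ef^{2j})^{1/2j}$. Apply Lemma 5.4 with $\phi(f)=f^{2j-1}$, and use $\|\Pi_VB_v\|_2\le1$ and $|\langle B_v,\Pi_VS\rangle|\le\|S\|_{\rm op}$. Hölder's inequality gives
$$ku^{2j}\le2j\,u^{2j-2}+s\,u^{2j-1}.$$
Therefore
$$u\le\sqrt{2j/k}+s/k=O\big(\sqrt{j/k}+\sqrt{Npj/k^3}\big).$$
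For small $c_0$ and large $k_0$, this is at most $1/(4e)$. Markov's inequality gives $\mathbb E\delta_t\le e^{-2j}\le k^{-4}$. The distance is thus at most $2Npk^{-4}\le0.01$. ∎

### 5.5 Balancing the Two Constraints

*Proof of the lower bound in Theorem 1.1.* If $\nu\le R^{-3/2}$, or if $d_A$ is bounded by a constant, then $N^\star=O(D^{3/2}/(\varepsilon(\varepsilon+\nu)))$ and Theorem 1.2 applies. The same holds if $\kappa=1$ or $q=1/4$.

In the remaining case, take $p=\min\{\kappa q,1/4\}>q$. If the hypothesis of Lemma 5.6 fails, then by (2),
$$N=\Omega\left(\frac{d_A^3}{\kappa\varepsilon\log d_A}\right)=\Omega\left(\frac{D^{3/2}M}{\varepsilon\log d_A}\right).$$
If it holds, a successful protocol also distinguishes the two clipped experiments with constant advantage. Lemmas 5.3 and 5.5 then give
$$N=\Omega\left(\frac{n^{3/2}}{q^2J}\right)=\Omega\left(\frac{D^{3/2}}{\varepsilon}\max\left\{\frac pq,\ \min\Big\{\frac1q,\frac{\sqrt{p/q}}\nu\Big\}\right\}\right).$$
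If $p=1/4$, the maximum is $\Omega(1/\varepsilon)$. Otherwise $p/q=\kappa$, and by (2) the maximum is $\Omega(\min\{1/\varepsilon,M\})$. In all cases $N=\Omega(N^\star/\log d_A)$. ∎

For $\nu=1$, this argument and the proof of Theorem 1.2 only need $J=1/p$. They therefore cover unrestricted single-copy measurements, as claimed after Table 1.

## 6 The Total Entanglement Cost

*Proof of Theorem 1.3.* The entanglement entropy of $\psi_\nu$ is the binary entropy of $\nu^2/(1+\nu^2)$. It lies between $\nu^2$ and $O(\nu^2\log(2/\nu))$. Part 3 follows from Theorem 1.1.

For the lower bounds, take $p=q$. Lemma 5.3 gives $J_t=O(1+\nu_t/q)$, so (8) yields
$$N\varepsilon+\sup_{\text{transcripts}}\ \sum_t\nu_t=\Omega(d^3/\varepsilon).$$
If $N\le cd^3/\varepsilon^2$ with $c$ small, the second term must be $\Omega(d^3/\varepsilon)$. By Cauchy–Schwarz it is at most $\sqrt{NE}$, which proves part 1. If every $\nu_t\in\{0,1\}$, it is at most $E$, which proves part 2. ∎

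**Remark 6.1 (Larger resource states).** For fixed $d_A$ and $d_C$, Theorem 1.2 and part 1 of Theorem 1.3 hold for pure resource states of any dimension. Here $1-\nu^2$ denotes the largest squared Schmidt coefficient, so the entropy is again at least $\nu^2$.

To see this, take $p=q$ and separate the leading Schmidt term. This gives $v=x+y$, where $x$ is a product vector, $\sum|x|^2\le4n$ and $\sum|y|^2\le4n\nu^2$. Since $|x_{01}||x_{10}|=|x_{00}||x_{11}|$,
$$\|\xi_v\|_2\le|v_{00}||x|+\big(3|x||y|+|y|^2\big),\qquad b_v\ge|v_{00}|^2+2q\|\xi_v\|_2 .$$
Considering which summand in the first bound is larger, we find
$$\|\xi_v\|_2^2/b_v\le4|x|^2+(3|x||y|+|y|^2)/q .$$
Summing shows that (5) holds with $J=O(n(1+\nu/q))$. The rest of the proofs is unchanged.

**Remark 6.2 (General certification needs more).** Let $\Phi$ be a maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$, and let $\tau=(1-\Phi)/(d^2-1)$. The state $(1-2\varepsilon)\tau+2\varepsilon\Phi$ has fidelity at most $1-\varepsilon$ with $\tau$.

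If the resource has Schmidt rank below $d$, so does every effective POVM vector $v$. Then $\langle v|\Phi|v\rangle\le(1-1/d)|v|^2$, and hence $\langle v|\Phi|v\rangle\le d^3\langle v|\tau|v\rangle$. Each step has $\chi^2$-divergence at most $4d^3\varepsilon^2$, so certifying $\tau$ takes $\Omega(1/(d^3\varepsilon^2))$ samples. Already for two qutrits, one Bell pair per sample gives the $1/\varepsilon$ rate for independence testing but not for certification.
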